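\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title[Exact Conformal Credal Sets Need Randomness]{Exact Conformal Credal Sets Need Randomness to Contain the True Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Caprio, Sale and H\"ullermeier recently showed that Conformal Prediction Regions are the Imprecise Highest Density Regions of a credal set, and argued that this set contains the true distribution. We determine how often it can do so, for atomless distributions and arbitrary transductive nonconformity measures without ties. At sample size $n$, the best worst-case probability is $1/(n+1)$. If the distribution stays fixed as $n$ grows, the best limiting probability that can be guaranteed is exactly $\kappa=1/(2+2\rho)=0.33837\ldots$, where $\rho^2e^{1+\rho}=1$, and a parity rule attains it. A random seed removes both barriers: it gives probability $1-O(n^{-1/4})$, uniformly in the distribution, with no increase in marginal coverage.
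\end{abstract}

\maketitle

\section{Introduction}

Conformal Prediction (CP) \cite{VGS} turns $n$ observations and a nonconformity measure $\Psi$ into a transducer $\pi$, which grades the candidate values of the next observation. The upper level sets of $\pi$ are the Conformal Prediction Regions (CPRs). Cella and Martin \cite{CM} read $\pi$ as a plausibility contour, and so attach to it a credal set $\cM$. Caprio, Sale and H\"ullermeier \cite[Proposition 5]{CSH} identify the Imprecise Highest Density Regions (IHDRs) of $\cM$ with the CPRs. This identity has since been given a categorical form \cite{Cap} and extended to split CP \cite{Chau}.

One would also like $\cM$ to contain the true distribution $P$, and \cite[Section 4]{CSH} asserts that it does. However, conformal coverage is an average over the training data. Membership of $P$ in $\cM$ requires coverage given the observed data, at all levels at once. For a fixed score without ties, a classical ballot argument shows that this has probability only $1/(n+1)$. Transductive CP (TCP) has far more freedom, since the score may depend on the whole sample in any way.

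In this work we find how much that freedom can achieve. Let $c_n(\Psi,P)$ be the probability that $P\in\cM$. A constant $\Psi$ gives the vacuous credal set, so some restriction is needed. We ask that $\Psi$ be \emph{exact}, that is, almost surely free of ties. Our first two results, with suprema over exact measures and infima over atomless laws, are
\begin{equation}\label{main}
\sup_{\Psi}\,\inf_{P}\,c_n(\Psi,P)=\frac1{n+1},
\qquad
\sup_{(\Psi_n)}\,\inf_{P}\,\liminf_{n\to\infty}c_n(\Psi_n,P)=\kappa .
\end{equation}
Here $\rho=0.47767\ldots$ is the positive root of $\rho^2e^{1+\rho}=1$, and
\[
\kappa=\frac1{2(1+\rho)}=0.33837\ldots
\]
The second identity is the main result. Both upper bounds apply to every credal set whose IHDRs are the CPRs, consonant or not. Our third result is that a randomly chosen exact measure contains $P$ with probability $1-O(n^{-1/4})$, uniformly in $P$. Both of our constructions are small perturbations of an exact fixed score of the user's choice.

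The closest earlier work concerns training-conditional coverage. For split CP, Vovk \cite{Vovk} treats one level. Bates et al.\ \cite{Bates} and Sarkar and Kuchibhotla \cite{SK} secure all levels at once by enlarging the regions, which gives up exactness. Areces et al.\ \cite{Areces} prove a lower bound of order $n^{-1/2}$ on the coverage error at one level for a fixed score. Gui, Barber and Ma \cite{GBM} obtain the corresponding cumulative rate for all deterministic online rules over a finite horizon. They use Ramsey's theorem to reduce to rules based on ranks, a device also familiar from complexity theory \cite{MSM}.

We use that device too, and the first identity in \eqref{main} follows from it quickly. The second does not. A single law cannot force every rule to behave like a fixed score as $n\to\infty$, and $\kappa$ measures the freedom that remains. Our constructions borrow an idea of Bian and Barber \cite{BB}, who let a modular sum of the training data steer the scores in order to make training-conditional coverage fail.

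Section \ref{prelim} fixes notation. Section \ref{spacings} relates TCP to uniform spacings and proves the finite-sample bound. Section \ref{poisson} solves the extremal problem behind $\kappa$. Section \ref{build} proves the main result and treats random seeds, and Section \ref{concl} lists open questions.

\section{Preliminaries}\label{prelim}

\subsection{Conformal Prediction}
We take the output space to be $\R$. All results transfer to any uncountable standard Borel space by a Borel isomorphism. Let $\cP$ be the set of atomless laws on $\R$, let $Y_1,Y_2,\ldots$ be i.i.d.\ with law $P\in\cP$, and put $N=n+1$.

A nonconformity measure is a Borel map $\Psi:\R^n\times\R\to\R$ that is symmetric in its first $n$ arguments. Given training data $\mathbf y^n$ and a test point $y$, form the \emph{bag} $z=(\mathbf y^n,y)$ and the scores $T_i=\Psi(z_{-i},z_i)$, where $z_{-i}$ omits $z_i$. The transducer and the \emph{rank} of $y$ are
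\[
\pi(y,\mathbf y^n)=\frac{\#\{i:T_i\ge T_N\}}N,
\qquad
\rk(y,\mathbf y^n)=1+\#\{i:T_i<T_N\}.
\]
The CPR at level $\alpha$ is $\{\pi>\alpha\}$. At level $1-k/N$ it equals $\{\rk\le k\}$, and we write
\[
W_k=P\{y:\rk(y,\mathbf Y^n)\le k\}
\]
for its coverage given the training data.

\begin{definition}[Exactness]
The measure $\Psi$ is \emph{exact} if, for every $P\in\cP$, the scores of the bag $(Y_1,\ldots,Y_N)$ are almost surely distinct.
\end{definition}

By exchangeability, an exact measure satisfies $\E W_k=k/N$. Any measure becomes exact if its ties are broken by the values of the points, and this can only shrink its regions. The distance to the mean, the basic example in \cite{CSH}, is exact for $n\ge2$. A \emph{fixed score} is a measure of the form $\Psi(\mathbf y^n,y)=s(y)$. We denote its transducer by $\pi^s$.

\subsection{Conformal Credal Sets}
Following \cite{CM,CSH}, let
\[
\cM(\mathbf y^n)=\Big\{Q: Q(A)\le\sup_{y\in A}\pi(y,\mathbf y^n)\text{ for all nonempty Borel }A\Big\},
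\]
where $Q$ ranges over probability measures, and let $c_n(\Psi,P)=\Pr[P\in\cM(\mathbf Y^n)]$. We call $\Psi$ \emph{consonant} if $\sup_y\pi(y,\mathbf y^n)=1$ for every $\mathbf y^n$. Our upper bounds do not assume consonance, and our constructions satisfy it.

The next two facts are known. The first is the description of $\cM$ by cuts \cite{Couso}, \cite[Proposition 6]{CSH}. The second is the cycle lemma \cite{Spitzer}.

\begin{lemma}[Membership]\label{member}
We have $P\in\cM(\mathbf Y^n)$ if and only if $W_k\ge k/N$ for $k=1,\ldots,n$.
\end{lemma}

\begin{proof}
For necessity, take $A=\{\rk>k\}$. For sufficiency, let $k+1$ be the least rank on $A$. With $W_0=0$, we get $P(A)\le1-W_k\le1-k/N=\sup_A\pi$.
\end{proof}

\begin{lemma}[Ballot Probability]\label{ballot}
Let $D_1,\ldots,D_N$ be the spacings of $n$ independent uniform points in $(0,1)$. Then $\Pr[D_1+\dots+D_k\ge k/N\text{ for all }k]=1/N$. Hence $c_n(s,P)=1/N$ for every exact fixed score $s$ and every $P\in\cP$.
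\end{lemma}

\begin{proof}
The variables $D_i-1/N$ are exchangeable, sum to zero, and almost surely have distinct partial sums. Exactly one cyclic shift has all partial sums nonnegative, namely the one that starts after the minimum. For a fixed score, $(W_k)_k$ has the law of $(D_1+\dots+D_k)_k$.
\end{proof}

\section{Relationship between TCP and Uniform Spacings}\label{spacings}

Fix exact measures $\Psi_n$, $n\ge1$. Let $\chi_n(z)$ be the vector of the ranks of the $N$ points of a bag $z$. For $C\subseteq\R$, let $(C)^N$ be the set of $N$-tuples of distinct points of $C$.

\begin{lemma}[Locally Constant Ranks]\label{cantor}
There is a Cantor set $C\subset\R$ such that, for every $n$, the restriction of $\chi_n$ to $(C)^N$ is locally constant and its values are permutations.
\end{lemma}

\begin{proof}
A Borel map between Polish spaces has a continuous restriction to some comeager set \cite[Theorem 8.38]{Kechris}. Let $O_n\subseteq\R^N$ be such a set for $\chi_n$. The Kuratowski--Mycielski theorem \cite[Theorem 19.1]{Kechris} states that, for comeager sets $O_n\subseteq\R^{n+1}$, some Cantor set $C$ satisfies $(C)^{n+1}\subseteq O_n$ for all $n$. As $\chi_n$ has finite range, it is locally constant on $(C)^N$.

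A tie at a point of $(C)^N$ would therefore persist on a relative neighborhood. That neighborhood has positive probability under an atomless law with support $C$, which contradicts exactness.
\end{proof}

A \emph{grid} is a list $C_1,\ldots,C_L$ of disjoint nonempty clopen subsets of $C$. A law \emph{fits} the grid if it gives mass $1/L$ to each cell. Every grid is fitted by some atomless law.

\begin{lemma}[Homogeneous Refinement]\label{ramsey}
Given a grid, $n$, and $M\ge N$, there is a grid of subcells $C_{l,1},\ldots,C_{l,M}\subseteq C_l$, $l\le L$, with the following property. If $z_1,\ldots,z_N$ lie in distinct subcells and are listed in the lexicographic order of these subcells, then $\chi_n(z)$ depends only on the number of points in each $C_l$.
\end{lemma}

\begin{proof}
We use the product Ramsey theorem \cite[Section 5.1]{GRS}. Fix $k_1,\ldots,k_L$, a target size and a number of colors. If the finite sets $A_l$ are large enough, every coloring of $\prod_l\binom{A_l}{k_l}$ is constant on $\prod_l\binom{B_l}{k_l}$ for some subsets $B_l\subseteq A_l$ of the target size.

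Start from large finite sets $A_l\subset C_l$. Apply the theorem to $\chi_n$ once for each $(k_1,\ldots,k_L)$ with sum $N$, listing points first by cell and then by value. This leaves $M$ points in each $C_l$ with the required property. Only finitely many tuples are involved, so by Lemma \ref{cantor} we may replace these points by small disjoint clopen neighborhoods.
\end{proof}

Let $P\in\cP$ fit this refinement. We can generate the data by drawing $(l_i,U_i)$ uniformly from $\{1,\ldots,L\}\times(0,1)$, and then drawing $Y_i$ from $P$ conditioned on $C_{l_i,\lceil MU_i\rceil}$. Put $a_l=\#\{i\le n:l_i=l\}$ and $a=(a_1,\ldots,a_L)$. The sample cuts $\{l\}\times(0,1)$ into $a_l+1$ \emph{gaps} $(l,g)$, numbered from the left. Let $D_{l,g}$ be the length of a gap divided by $L$.

With probability at least $1-n^2/M$, the training points occupy distinct subcells. On this event, the rank of a test point in an unoccupied subcell is a function of $a$ and of the index of its gap. Let $G_k(a)$ be the set of indices for which this function is at most $k$. These sets increase with $k$. The occupied subcells have total mass at most $n/M$, so on the same event
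\begin{equation}\label{gaps}
\Big|W_k-\sum_{(l,g)\in G_k(a)}D_{l,g}\Big|\le\frac nM\qquad\text{for all }k.
\end{equation}

\begin{theorem}[Finite-Sample Barrier]\label{finite}
For every $n$ and every exact $\Psi$,
\[
\inf_{P\in\cP}c_n(\Psi,P)\le\frac1{n+1}.
\]
Exact fixed scores attain equality.
\end{theorem}

\begin{proof}
Refine the grid whose only cell is $C$. The constant value of $\chi_n$ is a permutation, so $|G_k|=k$. By Lemma \ref{member}, \eqref{gaps} and the exchangeability of the spacings, a law $P\in\cP$ that fits the refinement satisfies
\[
c_n(\Psi,P)\le\frac{n^2}M+\Pr\Big[D_1+\dots+D_k\ge\frac kN-\frac nM\text{ for all }k\Big].
\]
Let $M\to\infty$ and apply Lemma \ref{ballot}.
\end{proof}

This law depends on $n$. To obtain one law for infinitely many sample sizes, we must refine the grid left by earlier sample sizes, so $L>1$. The rule can then use the counts $a$ to vary the sizes $|G_k(a)|$, and exactness controls only their means. The next section finds the best use of this freedom.

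\section{Optimal Boundaries for a Poisson Process}\label{poisson}

Consider a Poisson process of unit rate with arrival times $\Gamma_1<\Gamma_2<\cdots$, and put $\Gamma_0=0$. Let $Z_k$ count the arrivals in $[0,k]$. For a nondecreasing sequence $J=(J_k)_{k\ge1}$ of nonnegative integers, define
\[
f(J)=\Pr[\Gamma_{J_k}>k\text{ for all }k\ge1]=\Pr[Z_k<J_k\text{ for all }k\ge1].
\]
We will maximize $\E f(J)$ over random sequences with $\E J_k\le k$.

Let $p(j)=e^{-1}/j!$ for $j\ge0$, and $p(j)=0$ for $j<0$. The random walk $X_k=Z_k-2k$ has drift $-1$ and steps at least $-2$. For $k\ge1$ and $i\ge0$, put
\[
\tau=\inf\{k\ge1:X_k\ge0\},\qquad v_k(i)=\Pr[\tau\ge k,\ X_k=-i],\qquad u_k=v_k(0).
\]
Let $\theta=\Pr[\tau=\infty]=f(2,4,6,\ldots)$. We start with a standard ladder computation, in the manner of \cite[Chapter XII]{Feller}.

\begin{lemma}[Three Constants]\label{constants}
We have
\[
\theta=\frac1{1+\rho}=2\kappa,\qquad\sum_ku_k=1-\frac1{e\rho},\qquad\sum_kku_k=\frac1{e\rho(2+\rho)}.
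\]
\end{lemma}

\begin{proof}
Let $\sigma=\inf\{k:X_k<0\}$ and $q_i(t)=\E[t^\sigma;X_\sigma=-i]$ for $i=1,2$. For $t\in(0,1]$, the equation $x^2=te^{x-1}$ has roots $x_+\in(0,1]$ and $x_-\in(-1,0)$. At $t=1$ they are $1$ and $-\rho$. For either root, $t^kx^{X_k}$ is a martingale that is bounded up to time $\sigma$. Optional stopping gives $x^2=q_1x+q_2$, so $q_2=-x_+x_-$.

In particular $q_2(1)=\rho$, and Wald's identity gives $\E\sigma=1+\rho$. By time reversal, $\Pr[\tau>k]$ is the probability that the walk reaches a strict new minimum at time $k$. By the renewal theorem, this tends to $1/\E\sigma$. The formula for $\theta$ follows.

A path with $X_\sigma=-2$ consists of excursions from $0$ to $0$ with strictly positive interior, followed by a step $-2$. By time reversal, such an excursion of length $k$ has probability $u_k$. Hence
\[
1-\sum_ku_kt^k=\frac{t}{e\,q_2(t)}=-\frac t{e\,x_+x_-}.
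\]
Setting $t=1$ gives the second formula. The third follows by logarithmic differentiation at $t=1$, because $x_\pm'/x_\pm=1/(t(2-x_\pm))$.
\end{proof}

Define weights
\[
\lambda_1=\kappa-\sum_{k\ge2}ku_k,\qquad\lambda_k=u_k\quad(k\ge2),
\]
so that $\sum_kk\lambda_k=\kappa$. Since $0.4776<\rho<0.4777$ and $u_1=1/(2e)$, Lemma \ref{constants} gives
\begin{equation}\label{numbers}
\theta>0.67,\qquad\lambda_1>0.21>u_1,\qquad\sum_{k\ge2}\lambda_k>0.045.
\end{equation}

\begin{lemma}[Ratio Bounds]\label{ratio}
There are numbers $r_i>0$ with $\sum_{i\ge1}1/r_i<\theta$ such that $v_k(i)\ge r_iu_k$ whenever $1\le i<k$.
\end{lemma}

\begin{proof}
We have $v_1(i)=p(2-i)$ and $v_{k+1}(i)=\sum_{x\ge1}v_k(x)p(x+2-i)$. Write $v\preceq w$ if $v(i')w(i)\le v(i)w(i')$ for all $i<i'$. Since $p$ is log-concave, all $2\times2$ minors of the kernel $p(x+2-i)$ are nonnegative. By the Cauchy--Binet formula, applying the kernel preserves $\preceq$ (cf.\ \cite{Karlin}). Setting coordinate $0$ to zero also preserves $\preceq$.

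The point mass at $0$ precedes every nonnegative vector, and the kernel maps it to $v_1$. Thus $v_1\preceq v_2$, and by induction $v_k\preceq v_{k+1}$. In particular, $v_k(i)/u_k$ is nondecreasing in $k$. The recursion gives
\[
e^2\big(v_2(i)\big)_{i=0}^4=\Big(\frac5{24},\frac23,\frac32,2,1\Big),\qquad
e^3\big(v_3(i)\big)_{i=0}^3=\Big(\frac{23}{120},\frac{27}{40},\frac{43}{24},\frac{10}3\Big).
\]
So we may take $r_1=16/5$, $r_2=215/23$ and $r_3=400/23$.

Given $Z_k=j$, the arrivals are $j$ independent uniform points in $[0,k]$, and deleting one preserves the event $\tau\ge k$. Hence $\Pr[\tau\ge k\mid Z_k=j]$ is nonincreasing in $j$. For $0\le l\le k$ this yields
\[
\frac{v_k(l+1)}{v_k(l)}\ge\frac{\Pr[Z_k=2k-l-1]}{\Pr[Z_k=2k-l]}=2-\frac lk\ge2^{1-l/k}.
\]
For $4\le i<k$ we have $\sum_{l=3}^{i-1}(1-l/k)=(i-3)\big(1-\frac{i+2}{2k}\big)\ge\frac25(i-3)$. So we may take $r_i=2^{2(i-3)/5}r_3$. Then
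\[
\sum_i\frac1{r_i}=\frac5{16}+\frac{23}{215}+\frac{23}{400\,(1-2^{-2/5})}<0.66<\theta.\qedhere
\]
\end{proof}

\begin{proposition}[Supporting Inequality]\label{support}
Every nondecreasing sequence $J$ of nonnegative integers satisfies
\[
f(J)\le\sum_{k\ge1}\lambda_kJ_k .
\]
Equality holds for $J=0$ and for $J=(2,4,6,\ldots)$.
\end{proposition}

\begin{proof}
The equality cases follow from $\sum_k2k\lambda_k=\theta$.

Put $J_k'=\min(J_k,2k)$. A path that is counted by $f(J)$ but not by $f(J')$ has $\tau<\infty$ and $0\le X_\tau<J_\tau-J_\tau'$. Since $p$ is nonincreasing on the nonnegative integers, conditioning on $X_{k-1}$ shows that $\Pr[\tau=k,X_k=x]\le u_k\le\lambda_k$ for all $x\ge0$. Therefore
\[
f(J)\le f(J')+\sum_k\lambda_k(J_k-J_k').
\]
So we may assume that $J_k\le2k$ for all $k$. If $J_1=0$, then $f(J)=0$. Three cases remain.

\emph{Case 1: $J_1=1$.} Here $f(J)\le\Pr[Z_1=0,Z_2<J_2]$. For $J_2=1,2,3,4$, this is less than $0.14$, $0.28$, $0.34$, $0.37$, respectively. Each number is less than $0.21+0.045J_2$, which is at most $\sum_k\lambda_kJ_k$ by \eqref{numbers}.

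\emph{Case 2: $J_1=2$, and $J_k\le k$ for some $k$.} The median of $\Gamma_k$ is less than $k$ \cite{Choi}, so $f(J)\le\Pr[\Gamma_k>k]\le1/2$. By \eqref{numbers}, $\sum_k\lambda_kJ_k\ge2\sum_k\lambda_k>0.51$.

\emph{Case 3: $k<J_k\le2k$ for all $k$.} Put $d_k=2k-J_k$, so that $0\le d_k<k$, and let
\[
\Delta=\theta-f(J)=\Pr[\tau=\infty,\text{ and }X_k\ge-d_k\text{ for some }k\ge1].
\]
Fix $i\ge1$. The events
\[
\{\tau\ge k,\ X_k=-i,\ X_l<-i\text{ for all }l>k\},\qquad k\ge1,
\]
are disjoint and have probabilities $\theta v_k(i)$. Those with $d_k\ge i$ lie inside the event that defines $\Delta$. Lemma \ref{ratio} thus gives $\Delta\ge\theta r_i\sum_{k:d_k\ge i}u_k$. Since $d_1=0$,
\[
\sum_k\lambda_kd_k=\sum_{i\ge1}\ \sum_{k:d_k\ge i}u_k\le\frac\Delta\theta\sum_{i\ge1}\frac1{r_i}\le\Delta .
\]
Hence $f(J)\le\theta-\sum_k\lambda_kd_k=\sum_k\lambda_kJ_k$.
\end{proof}

It follows that $\E f(J)\le\kappa$ whenever $\E J_k\le k$ for all $k$. The bound is attained by giving each rank two gaps half of the time, and no gaps otherwise.

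\section{Building the Optimal Credal Set}\label{build}

We now prove the second identity in \eqref{main}, starting with the upper bound.

\begin{theorem}[Asymptotic Barrier]\label{upper}
For every sequence $(\Psi_n)$ of exact measures, there is a single $P\in\cP$ such that
\[
\liminf_{n\to\infty}c_n(\Psi_n,P)\le\kappa .
\]
\end{theorem}

\begin{proof}
Fix a grid with $L$ cells and $\varepsilon>0$. For each $n\ge2$, take the refinement of Lemma \ref{ramsey} with $M=n^4$. We claim that, for large $n$, every $P\in\cP$ that fits it has $c_n(\Psi_n,P)\le\kappa+\varepsilon$.

Fix an integer $K\ge1$ and $\eta\in(0,1)$. All error terms below depend only on $n,L,K,\eta$. Put $J_k=|G_k(a)|$ for $k\le K$, and $J_k=J_K+2k$ for $k>K$. Let $\mathcal T$ be the event that $L(a_l+1)\le(1+\eta)N$ for all $l$. Its probability tends to $1$. Since $\E[D_{l,g}\mid a]=1/(L(a_l+1))$, exactness and \eqref{gaps} give
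\[
\frac{\E[J_k\one_{\mathcal T}]}{(1+\eta)N}\le\E\sum_{G_k(a)}D_{l,g}\le\frac kN+\frac{n+n^2}M\qquad(k\le K).
\]
So for large $n$, the mean $\E[J_k\one_{\mathcal T}]$ is at most $(1+2\eta)k$ when $k\le K$, and at most $5k$ when $k>K$.

Represent the spacings as $D_{l,g}=\xi_{l,g}/(LS_l)$. Here the $\xi_{l,g}$ are independent standard exponentials, independent of $a$, and $S_l$ is their sum over the $a_l+1$ gaps of cell $l$. Each $LS_l/N$ tends to $1$ in probability. By Lemma \ref{member} and \eqref{gaps}, outside an event of probability $o(1)$, membership of $P$ implies
\[
\sum_{G_k(a)}\xi_{l,g}>k-\eta\qquad\text{for all }k\le K .
\]
Given $a$, these sums have the joint law of $(\Gamma_{J_k})_{k\le K}$. For $j\ge1$ the density of $\Gamma_j$ is at most $1$, so $\Pr[k-\eta<\Gamma_j\le k]\le\eta$ for all $j\ge0$. The conditional probability of the last display is thus at most $f(J)+K\eta+\beta_K$, where $\beta_K=\Pr[Z_k\ge2k\text{ for some }k>K]$. Proposition \ref{support} now gives
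\[
c_n(\Psi_n,P)\le(1+2\eta)\kappa+5\sum_{k>K}k\lambda_k+\beta_K+K\eta+o(1).
\]
By the strong law, $\beta_K\to0$. Choosing $K$ large and then $\eta$ small proves the claim.

Start from the grid $\{C\}$ and apply the claim repeatedly. We obtain $n_1<n_2<\cdots$ and successively finer grids, such that every atomless law fitting the $j$th grid has $c_{n_j}\le\kappa+1/j$. The laws on $C$ that fit the $j$th grid form a nonempty weakly compact set, because the cells are clopen. These sets decrease with $j$, so some $P$ fits all the grids. It is atomless, because the masses of the cells tend to $0$.
\end{proof}

To attain the bound, we need a fair coin that is computed from the training data and is compatible with the symmetry of CP. A parity provides one.

\begin{theorem}[A Parity Rule Attains the Barrier]\label{parity}
Let $s$ be an exact fixed score. There are exact, consonant measures $\Psi_n$ such that, for every $P\in\cP$,
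\[
\lim_{n\to\infty}c_n(\Psi_n,P)=\kappa,\qquad
\E\big|\pi(Y_N,\mathbf Y^n)-\pi^s(Y_N,\mathbf Y^n)\big|=O(n^{-1/3}).
\]
\end{theorem}

\begin{proof}
The law of $s(Y_1)$ is atomless. By applying the construction to the values $s(z_i)$, we may assume that $s(y)=y$.

\emph{Construction.} Put $m=\lceil n^{2/3}\rceil$ and fix an enumeration of the rationals. If a bag has a repeated value, give all its points score $0$. Otherwise list its points in increasing order, and let $q$ be the first rational strictly between the smallest and the largest. If either $(-\infty,q]$ or $(q,\infty)$ holds fewer than $m$ points, keep the list as it is.

In the remaining case, let $B_0$ be the $m$ smallest points and $B_1$ the $m$ smallest points above $q$. Let $b\in\{0,1\}$ be the parity of the number of points above $q$. Move the block $B_b$ to the front of the list and the block $B_{1-b}$ to the back. In either case, the score of a point is its final position.

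This measure is exact. It is consonant because $\pi(y_1,\mathbf y^n)=1$. The test point lies in a block with probability at most $2m/N$, and any other point moves by at most $m$ positions. So $\E|\pi-\pi^s|\le3m/N$.

\emph{Membership.} Let $F$ be the distribution function of $P$, and let $q^\star$ be the first rational with $h=F(q^\star)\in(0,1)$. Let $a_0$ and $a_1$ count the training points below and above $q^\star$. With probability tending to $1$, both exceed $m$, and then $q=q^\star$ for almost every test point. We work on this event. Applying $F$, we may suppose that the data are uniform on $(0,1)$ and that the cut is at $h$. Let $U_{(j)}$ be the training order statistics, with $U_{(j)}=1$ for $j>n$.

If $a_1$ is odd, the front block always lies on the opposite side of the cut from the test point. Then $W_1=0$, and membership fails.

Suppose that $a_1$ is even, and let the test point be the $r$th smallest in the bag. Its rank is $r$ if it lies below the cut. Above the cut, its rank is $r-a_0$ if $r\le a_0+m$, and $r-m$ otherwise. Therefore
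\[
W_k=\begin{cases}
U_{(k)}+U_{(a_0+k)}-h,&k\le m,\\
U_{(k)}+U_{(a_0+m)}-h,&m<k\le a_0,\\
U_{(k+m)},&k>a_0.
\end{cases}
\]
Both $\max_{j\le n}|U_{(j)}-j/N|$ and $|h-a_0/N|$ are of order $n^{-1/2}$ in probability, which is negligible next to $m/N$. Hence $W_k\ge k/N$ for all $m<k\le n$, outside an event of vanishing probability.

For $k\le m$, the first expression has the representation
\[
NW_k=\frac{Nh}{\Gamma'_{a_0+1}}\,\Gamma'_k+\frac{N(1-h)}{\Gamma''_{a_1+1}}\,\Gamma''_k,
\]
where $\Gamma'$ and $\Gamma''$ are independent copies of $\Gamma$, independent of $(a_0,a_1)$. Both fractions tend to $1$ in probability. So $\min_{k\le m}NW_k/k$ converges in probability to $V=\inf_{k\ge1}(\Gamma'_k+\Gamma''_k)/k$, which has the law of $\inf_k\Gamma_{2k}/k$.

Since $\Gamma_{2k}/k\to2$ almost surely, $\Pr[V=1]=0$ and $\Pr[V>1]=\theta$. Finally, $V$ is independent of $a_1$, and $a_1$ is even with probability $(1+(2h-1)^n)/2\to1/2$. By Lemma \ref{member}, $c_n\to\theta/2=\kappa$.
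\end{proof}

\subsection{Randomizing the Nonconformity Measure}
The law in Theorem \ref{upper} is tailored to the rule. We now draw the rule at random, using a seed $\omega$ that is independent of the data. For each value of the seed, the procedure is ordinary TCP with its usual guarantee.

\begin{theorem}[A Seed Removes Both Barriers]\label{seed}
Let $s$ be an exact fixed score. For each $n$, there is a jointly measurable random choice $\Psi^\omega$ of an exact, consonant measure such that, for every $P\in\cP$,
\[
\E_\omega\,c_n(\Psi^\omega,P)\ge1-O(n^{-1/4}),\qquad
\E\big|\pi^\omega(Y_N,\mathbf Y^n)-\pi^s(Y_N,\mathbf Y^n)\big|=O(n^{-1/4}).
\]
The implied constants are absolute.
\end{theorem}

\begin{proof}
We may again take $s(y)=y$, and we may assume that $n$ is large. Put $m=\lceil N^{3/4}\rceil$, $\delta=N^{-1/4}$ and $\gamma=1-\delta/2$.

\emph{Construction.} The \emph{depth} of a finite set of reals is the least $\ell\ge0$ such that its points lie in distinct intervals $[j2^{-\ell},(j+1)2^{-\ell})$. It is the largest depth of a pair in the set. The \emph{name} of the set is the collection of occupied intervals at that depth. There are countably many names. The seed gives each name of size $n$ a Bernoulli$(\delta)$ bit, and each name of size $N$ a uniform permutation of $\{1,\ldots,m\}$, all independently.

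A bag with a repeated value gets constant scores. Otherwise, list the bag $z$ in increasing order and shuffle its first $m$ points by the permutation attached to its name. Call $z_i$ \emph{flagged} if the name of $z_{-i}$ has bit $1$. Move the flagged points to the back, keeping their order, and score each point by its final position.

Exactness and consonance hold as before. Each point is flagged with probability $\delta$, and an unflagged point moves by at most $m$ plus the number of flags. So $\E|\pi^\omega-\pi^s|\le m/N+2\delta$.

\emph{A collision bound.} Let $\Lambda=\sum_IP(I)^2$, summed over the dyadic intervals at the depth of the training set. Among $n+2$ independent points, call a pair \emph{deep} if its depth exceeds that of the other $n$ points. Then $\E\Lambda$ is the probability that the last pair is deep.

Two deep pairs cannot be disjoint. Nor can $\{w,x\}$, $\{w,x'\}$ and $\{w,x''\}$ all be deep: if the first has the least depth of the three, then $\{x',x''\}$ has at least that depth. So there are at most three deep pairs, and exchangeability gives
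\begin{equation}\label{collision}
\E\Lambda\le3\Big/\binom{n+2}2\le\frac6{N^2}.
\end{equation}

\emph{A good event.} Call a test point \emph{regular} if, for each $m\le j\le N$, at least $\delta j/2$ of the $j$ smallest points of its bag are flagged. Fix a pair of largest depth in a bag $z$. For $z_i$ outside this pair, the sets $z_{-i}$ have the depth of $z$, and hence have distinct names. So all but two of the flags are independent. By the Chernoff bound, a test point is irregular with probability at most $Ne^{-\sqrt N/24}$.

Let $U_{(j)}$ be the $P$-mass to the left of the $j$th smallest training point, with $U_{(N)}=1$. Let $\mathcal G$ be the event that
\begin{enumerate}
\item the name of the training set has bit $0$, so no test point is flagged;
\item the irregular test points have mass at most $1/N$;
\item $U_{(j)}\ge(1-\delta/8)j/N$ for all $m\le j\le N$.
\end{enumerate}
This event depends only on the data and the bits. The averages $NU_{(j)}/j$ of the rescaled spacings form a reverse martingale, with mean $1$ and variance at most $1/j$. The inequalities of Markov and Doob give
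\[
\Pr[\mathcal G^c]\le\delta+N^2e^{-\sqrt N/24}+\frac{64}{m\delta^2}=O(N^{-1/4}).
\]

Condition on the data and the bits, and suppose that $\mathcal G$ holds. For $j\ge m$, let $A_j$ be the set of regular test points that are among the $j$ smallest in their bag. Then $P(A_j)\ge U_{(j)}-1/N$, and every point of $A_j$ has rank at most $\gamma j$.

\emph{The constraints with $\gamma m\le k\le n$.} Put $j=\min(\lfloor k/\gamma\rfloor,N)$, so that $W_k\ge P(A_j)$. If $j=N$, then $W_k\ge1-1/N\ge k/N$. Otherwise, for large $n$,
\[
NW_k\ge(1-\delta/8)(k/\gamma-1)-1\ge(1+3\delta/8)k-2\ge k .
\]

\emph{The constraints with $k<\gamma m$.} Partition $A_m$ according to the name $\nu$ of the bag, and let $w_\nu$ be the masses of the classes. Given the training set, $\nu$ determines the interval that holds the test point. It also determines the names of all the sets $z_{-i}$, and hence all the flags. Each class lies in one dyadic interval at the depth of the training set, so $\sum_\nu w_\nu^2\le\Lambda$. Moreover, $w=\sum_\nu w_\nu\ge(1-\delta/4)m/N$ for large $n$.

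The rank is constant on each class, and distinct classes use independent permutations. The rank of class $\nu$ is uniform on $\{1,\ldots,m_\nu\}$, where $m_\nu\le\gamma m$ counts the unflagged points among the first $m$. Write this rank as $\lceil m_\nu V_\nu\rceil$, with independent uniform variables $V_\nu$. Then
\[
W_k\ge H\Big(\frac k{\gamma m}\Big),\qquad\text{where }H(t)=\sum_\nu w_\nu\one[V_\nu\le t].
\]
The process $H(t)/t$ is a reverse martingale, with mean $w$ and variance at most $\Lambda/t$. By Doob's inequality,
\[
\frac{H(t)}t\ge w-\frac{\delta m}{4N}\ge\frac{\gamma m}N\qquad\text{for all }t\in[1/m,1],
\]
except with conditional probability at most $16N^2\Lambda/(m\delta^2)$. Outside this exceptional event, $W_k\ge k/N$ for all $k<\gamma m$.

By \eqref{collision}, the exceptional event has overall probability at most $96/(m\delta^2)=O(N^{-1/4})$. Lemma \ref{member} completes the proof.
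\end{proof}

\subsection{Discussion}
Our results leave marginal coverage and the identity between IHDRs and CPRs intact. They limit what can be added to that identity. Suppose that a credal set gives each CPR lower probability at least $1-\alpha$, as it must if the CPRs are its IHDRs. The proof of Lemma \ref{member} shows that it is a subset of $\cM$. So Theorems \ref{finite} and \ref{upper} apply to it, and passing to a non-consonant credal set does not help.

The proof of Theorem \ref{upper} uses only the regions at levels $\alpha=1-O(1/n)$. The obstruction therefore sits at the peak of the contour, which is also where consonance is imposed. In our constructions, the value $\pi=1$ is attained only on a null set for some training samples. This is permitted by the definition of consonance in \cite{CSH}.

Theorem \ref{seed} also shows why the hard law has to depend on the rule. For any prior on $\cP$, averaging over the seed yields a deterministic exact measure whose mean containment probability is $1-O(n^{-1/4})$. Hence Theorem \ref{finite} cannot be proved by averaging over a prior chosen in advance.

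\section{Conclusion}\label{concl}

We have found the best probability with which an exact conformal credal set can be guaranteed to contain an atomless true law. For deterministic rules it is $1/(n+1)$ at a given sample size, and $\kappa=0.33837\ldots$ in the limit for a fixed law. With a random seed it tends to $1$ uniformly.

Several questions remain open here. The law in Theorem \ref{upper} lives on a Cantor set, and we do not claim the bound $\kappa$ for the class of laws with a density. That theorem also does not cover scores with ties, or transducers whose maximum is raised to $1$ afterwards, as discussed in \cite[Section 3]{CSH}. Finally, we do not know the optimal rate in Theorem \ref{seed}.

\begin{thebibliography}{99}

\bibitem{Areces} F. Areces, C. Cheng, J. Duchi and R. Kuditipudi. Two fundamental limits for uncertainty quantification in predictive inference. \emph{COLT}, 2024.

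\bibitem{Bates} S. Bates, E. Cand\`es, L. Lei, Y. Romano and M. Sesia. Testing for outliers with conformal p-values. \emph{Ann. Statist.} 51, 2023.

\bibitem{BB} M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electron. J. Stat.} 17, 2023.

\bibitem{Cap} M. Caprio. A category-theoretic analysis of conformal prediction. arXiv:2507.04441, 2025.

\bibitem{CSH} M. Caprio, Y. Sale and E. H\"ullermeier. Conformal prediction regions are imprecise highest density regions. arXiv:2502.06331, 2025.

\bibitem{CM} L. Cella and R. Martin. Validity, consonant plausibility measures, and conformal prediction. \emph{Int. J. Approx. Reason.} 141, 2022.

\bibitem{Chau} S. L. Chau, S. H. Zargarbashi, Y. Sale and M. Caprio. Beyond prediction-set size: quantifying conformal uncertainty through credal geometry. arXiv:2602.01667, 2026.

\bibitem{Choi} K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. \emph{Proc. Amer. Math. Soc.} 121, 1994.

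\bibitem{Couso} I. Couso, S. Montes and P. Gil. The necessity of the strong $\alpha$-cuts of a fuzzy set. \emph{Int. J. Uncertain. Fuzziness Knowl.-Based Syst.} 9, 2001.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{GRS} R. L. Graham, B. L. Rothschild and J. H. Spencer. \emph{Ramsey Theory}, 2nd ed. Wiley, 1990.

\bibitem{GBM} Y. Gui, R. F. Barber and C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

\bibitem{Karlin} S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{MSM} S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM} 32, 1985.

\bibitem{SK} S. Sarkar and A. K. Kuchibhotla. Post-selection inference for conformal prediction: trading off coverage for precision. arXiv:2304.06158, 2023.

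\bibitem{Spitzer} F. Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 1956.

\bibitem{Vovk} V. Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.

\bibitem{VGS} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\end{thebibliography}

\end{document}
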